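# Optimal Strategy against Quantal Response Attackers Who Learn from Experience in Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for security games with a quantal response (QR) attacker return one mixed strategy and assume that the attacker knows it. A real attacker has to learn, and a defender who varies her patrols might mislead him. We study an attacker who keeps a running average of the payoffs he has received at each target and chooses targets by the logit rule. The defender then faces a control problem with one continuous state variable per target.

We prove three results on her long-run average payoff, scaled to $[0,1]$.

(i) Suppose that any part of a feasible assignment may be withheld. Then the optimal *fixed* strategy against QR is within $2\beta(1+\beta)\eta$ of the best *adaptive* strategy, for any number of targets. Here $\eta$ is the learning rate and $\beta$ is the rationality parameter times the attacker's largest stake.

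(ii) For every learning rate, in games with no assignment constraints and a sufficiently large number $M$ of resources, one linear program of polynomial size yields a strategy that uses $(1+\epsilon)M$ resources and comes within $\epsilon$ of the adaptive optimum for $M$.

(iii) With three or more targets, the vanishing gap in (i) characterizes the model. Every other smooth, symmetric, translation-invariant and strictly monotone choice rule can be exploited in some security game, however slowly the attacker learns. So can logit itself, if he gives any weight to payoffs he did not experience.

**General Terms:** Algorithms, Security, Theory

**Keywords:** Game Theory, Quantal Response, Reinforcement Learning, Commitment

## 1. INTRODUCTION

Deployed security games rest on commitment. The defender fixes a randomized strategy and the attacker responds to it. Yang, Ordóñez and Tambe [19] showed how to optimize this strategy when the response follows the logit QR model [16]. They used a binary search on the defender's value, together with a change of variables (GOSAQ) or a piecewise linear approximation (PASAQ).

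Repeat offenders, however, are not told the coverage probabilities. They learn from their own successes and captures. The defender can therefore shape their beliefs, for instance by neglecting a target until it attracts attacks and then cracking down on it. An agency wants the best strategy of any kind, and the best commitment could be far worse.

There are two difficulties in finding that strategy: (1) the state contains a belief for every target, so dynamic programming takes exponential time; and (2) the targets are coupled twice, by the resource constraints and by the attacker's choice, which decides where he learns.

Earlier work suggests that adaptivity should pay. Fang et al. [10] gain by alternating strategies against QR attackers who respond to past coverage. Deng et al. [7] show that learners without swap regret hold an opponent to the Stackelberg value, while mean-based learners can be exploited further. The closest work is that of Arslantas et al. [1], who optimize against the same learner as we do, with discounting and in general games. They quantize the joint state, which gives a model of size exponential in the number of actions. Many other analyses of this learner rescale its updates by the inverse choice probability [14], which changes the dynamics substantially [11]. We analyze the unmodified rule.

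This paper makes four contributions. First, we show that the subproblem in the binary search of [19] corresponds to a change of clock under which learning at different targets decouples. Second, we prove that the QR commitment is nearly optimal among all adaptive strategies when learning is slow and coverage may be withheld (Theorem 1). As a consequence, slow logit Q-learning approximately secures the maximin value of any matrix game against any opponent (Corollary 1). Third, we give an algorithm for every learning rate in games with many resources and no assignment constraints, at the cost of a $1+\epsilon$ factor in resources (Theorem 2). Fourth, we prove a converse within a broad class of learners with at least three targets. Commitment is optimal in all games, as learning slows, *only* for logit choice with learning from own experience (Theorem 3).

## 2. PROBLEM STATEMENT

There are $n$ targets. If target $i$ is attacked while covered, the defender receives $R_i^d$ and the attacker receives $P_i^a$. If it is uncovered, they receive $P_i^d$ and $R_i^a$. We assume $0\le P_i^d<R_i^d\le1$ and $P_i^a<R_i^a$. Table 1 lists the notation.

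**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\lambda>0$ | rationality parameter |
| $\eta\in(0,1]$ | learning rate |
| $\alpha_i$ | $R_i^d-P_i^d$ |
| $\beta_i,\ \beta$ | $\lambda(R_i^a-P_i^a)$ and $\max_i\beta_i$ |
| $U_i^d(s)$ | $sR_i^d+(1-s)P_i^d$ |
| $U_i^a(s)$ | $sP_i^a+(1-s)R_i^a$ |
| $y_i(s)$ | $\theta_ie^{-\beta_is}$, where $\theta_i=e^{\lambda R_i^a}$ |
| $D(x)$ | $\sum_iy_i(x_i)$ |

The feasible assignments form a finite set $\mathcal A\subset[0,1]^n$. Entries are usually 0 or 1, and fractional entries represent partial protection. The feasible marginals are $X=\operatorname{conv}\mathcal A$.

**Definition 1.** *A set $X\subset\mathbb R_+^n$ is down-closed if $0\le x'\le x\in X$ implies $x'\in X$.*

This holds when there are $M$ resources and no assignment constraints. It also holds for arbitrary schedules under the standard assumption that subsets of schedules are schedules [13].

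### 2.1 Fixed Strategies against Quantal Response

A QR attacker who knows $x$ attacks $i$ with probability $q_i(x)=y_i(x_i)/D(x)$. The problem solved in [19] is

$$p^*=\max_{x\in X}F(x),\qquad F(x)=\sum_iq_i(x)U_i^d(x_i).$$

These formulas define $F$ on all of $\mathbb R_+^n$.

### 2.2 Adaptive Strategies against a Learner

The learning attacker holds a score $Q_i\in[P_i^a,R_i^a]$ for each target and attacks $i$ with probability proportional to $e^{\lambda Q_i}$. He then moves that one score a fraction $\eta$ of the way toward the payoff he received. This is stateless Q-learning with Boltzmann exploration [1, 6].

Write $Q_i=U_i^a(b_i)$ and call $b_i\in[0,1]$ his *belief*. In round $t=0,1,\dots$, the defender picks $A^t\in\mathcal A$. Independently, given the history, the attacker picks $i_t\sim q(b^t)$. The outcome is $c_t=A^t_{i_t}$. The defender receives $U^d_{i_t}(c_t)$, and

$$b^{t+1}_{i_t}=b^t_{i_t}+\eta(c_t-b^t_{i_t}),\qquad b^{t+1}_j=b^t_j\quad(j\ne i_t).\tag{1}$$

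The defender knows all parameters and $b^0$. She may randomize and use the whole history. Let $W_T$ be her expected total payoff in $T$ rounds. The *adaptive optimum* is

$$V=\sup_{\text{strategies}}\ \limsup_{T\to\infty}W_T/T.$$

A strategy *earns at least* $p$ if $\liminf W_T/T\ge p$. A *fixed* strategy draws the $A^t$ independently from one distribution.

## 3. TIME CHANGE METHOD

The binary search of [19], like Dinkelbach's method [9], tests a value $r$ through the separable function

$$G_r(x)=D(x)\,(F(x)-r)=\sum_iy_i(x_i)\,(U_i^d(x_i)-r).$$

In the repeated game, multiplying by $D$ amounts to changing the clock. Give round $t$ an artificial duration, exponential with rate $D(b^t)$, and place its attack at the end of that duration. This is the classical exponential embedding of urn processes [2].

On this clock, attacks on target $i$ arrive at rate $Dq_i=y_i(b_i)$, which depends on no other target. Hence, if the outcomes at each target depend only on the clock, that target's own history and its own random draws, the targets evolve independently. The defender can simulate the clock, drawing each duration before she chooses the assignment for that round.

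The next lemma gives two identities that hold whatever she does. The first says that her payoff is essentially the static objective evaluated at the beliefs. The second ties beliefs to actual coverage when rounds are weighted by their mean duration $1/D$.

**Lemma 1.** *For every adaptive strategy and every $T$,*

$$W_T=\mathbb E\sum_{t<T}F(b^t)+\frac1\eta\sum_i\alpha_i\,\mathbb E(b_i^T-b_i^0),\tag{2}$$

*and for every target $i$,*

$$\mathbb E\sum_{t<T}\frac{e^{\beta_i\eta(A_i^t-b_i^t)}-1}{D(b^t)}=\mathbb E\frac1{y_i(b_i^T)}-\frac1{y_i(b_i^0)}.\tag{3}$$

PROOF. By (1),

$$U^d_{i_t}(c_t)=U^d_{i_t}(b^t_{i_t})+\frac1\eta\sum_i\alpha_i(b_i^{t+1}-b_i^t).$$

The first term on the right has conditional mean $F(b^t)$, and the second telescopes. This gives (2).

Given the history and $A^t$, the quantity $1/y_i(b_i)$ is updated with probability $y_i(b_i^t)/D(b^t)$. Its increment is then $(e^{\beta_i\eta(A_i^t-b_i^t)}-1)/y_i(b_i^t)$. The factors $y_i$ cancel, and summing over $t$ gives (3). □

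The weight $1/D$ in (3) is the same for every target. It is also the weight that turns $G_r$ into $F-r$. Sections 4 and 5 build on this fact.

## 4. SLOW LEARNERS: TIME CHANGE + DUAL CERTIFICATE

We use one elementary observation twice.

(∗) If positive weights are each multiplied by a factor in $[e^{-z},1]$, a weighted average of numbers in $[0,1]$ changes by at most $z$.

Indeed, each normalized weight keeps at least a fraction $e^{-z}$ of its value. The total variation distance is therefore at most $1-e^{-z}\le z$.

### 4.1 Value of a Fixed Strategy

The formula below is the "hot stove" formula of Denrell [8], written in our setting.

**Lemma 2.** *Consider a fixed strategy with marginals $x$. Let $B_i=\sum_{k\ge0}\eta(1-\eta)^kc_k$, where the $c_k$ are independent copies of $A_i^t$, and let $\bar y_i=\theta_i/\mathbb Ee^{\beta_iB_i}$. Then*

$$\lim_{T\to\infty}\frac{W_T}T=\frac{\sum_i\bar y_iU_i^d(x_i)}{\sum_i\bar y_i},$$

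*and this limit is within $\beta^2\eta/8$ of $F(x)$.*

PROOF. The outcomes at target $i$ are i.i.d. After $k$ attacks on $i$, its belief is within $(1-\eta)^k$ of a stationary ergodic sequence with the law of $B_i$. So the average clock time between attacks on $i$ converges almost surely to $\mathbb E[1/y_i(B_i)]=1/\bar y_i$. The average payoff per attack on $i$ converges to $U_i^d(x_i)$. Bounded convergence gives the formula.

The inequalities of Jensen and Hoeffding, with $\sum_k\eta^2(1-\eta)^{2k}\le\eta$, give

$$e^{\beta_ix_i}\le\mathbb Ee^{\beta_iB_i}\le e^{\beta_ix_i+\beta^2\eta/8}.$$

Now apply (∗). □

### 4.2 Bound on All Adaptive Strategies

An adaptive defender can push the beliefs outside $X$, so we need a bound on $G_r$ that holds everywhere. The next lemma supplies it. It is a dual form of the convexity behind GOSAQ, which is known to survive linear constraints with nonnegative coefficients (see, e.g., [17]).

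**Lemma 3.** *Let $Y\subset\mathbb R_+^n$ be nonempty, compact, convex and down-closed, and let $r=\max_YF$. There is a vector $\mu$ with $0\le\mu_i\le\theta_i(1+\beta r)$ such that*

$$G_r(b)\le\mu\cdot(b-x)\qquad\text{for all }b\in\mathbb R_+^n,\ x\in Y.$$

PROOF. Put $g_i(s)=y_i(s)(U_i^d(s)-r)$. Then

$$g_i'=y_i\,[\alpha_i-\beta_i(U_i^d-r)],\qquad g_i''=-\beta_ig_i'-\alpha_i\beta_iy_i.$$

So $g_i'$ has a single zero $s_i\in\mathbb R$. The function $g_i$ is increasing and concave to the left of $s_i$, and decreasing to its right.

Let $x^*$ maximize $F$ on $Y$. It also maximizes $G_r=\sum_ig_i$ on $Y$, with value 0. Since $Y$ is down-closed, $x_i^*\le\max(s_i,0)$. Set $\mu_i=\max(g_i'(x_i^*),0)$, which satisfies the stated bounds. We claim that

$$g_i(s)\le g_i(x_i^*)+\mu_i(s-x_i^*)\qquad(s\ge0).$$

If $s_i<0$, then $x_i^*=\mu_i=0$ and $g_i$ decreases on $[0,\infty)$. Otherwise, concavity proves the claim for $s\le s_i$. Beyond $s_i$, the left side decreases and the right side does not. Summing the claim gives $G_r(b)\le\mu\cdot(b-x^*)$.

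Given $x\in Y$, obtain $x'\in Y$ by zeroing the coordinates with $s_i<0$. First-order optimality gives

$$\mu\cdot(x-x^*)=\nabla G_r(x^*)\cdot(x'-x^*)\le0.$$

Hence $\mu\cdot(b-x^*)\le\mu\cdot(b-x)$. □

**Theorem 1.** *Let $X$ be down-closed. Every adaptive strategy satisfies, for every $T$,*

$$W_T\le T\big(p^*+\beta(1+\beta)\eta\big)+\frac1\eta\sum_i\Big(1+(1+2\beta)\,b_i^0e^{\beta b_i^0}\Big).\tag{4}$$

*A fixed strategy whose marginals maximize $F$ earns at least $p^*-\beta^2\eta/8$, and hence at least $V-2\beta(1+\beta)\eta$. In particular, $V\to p^*$ as $\eta\to0$.*

PROOF. Put $\delta=\beta\eta$. If $\delta>1$, then (4) follows from $W_T\le T$, so assume $\delta\le1$.

Let $Y=X+[0,\delta]^n$, which is down-closed, and let $r=\max_YF$. Then $r\le1+\delta\le2$. Moving from $x\in X$ to a point of $x+[0,\delta]^n$ raises each $U_i^d$ by at most $\delta$. It multiplies each $y_i$ by a factor in $[e^{-\beta\delta},1]$. By (∗),

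$$r\le p^*+(1+\beta)\delta.\tag{5}$$

Since $e^z-1\le z+z^2$ for $|z|\le1$, the numerator in (3) is at most $\beta_i\eta(A_i^t-b_i^t+\delta)$. Also $1/y_i(b_i^T)\ge1/\theta_i$. Therefore (3) implies

$$\mathbb E\sum_{t<T}\frac{b_i^t-A_i^t-\delta}{D(b^t)}\le\frac{e^{\beta_ib_i^0}-1}{\theta_i\beta_i\eta}\le\frac{b_i^0e^{\beta b_i^0}}{\theta_i\eta}.$$

Apply Lemma 3 in round $t$ with $b=b^t$ and $x=A^t+\delta\mathbf 1\in Y$. Dividing by $D(b^t)$ and summing gives

$$\mathbb E\sum_{t<T}(F(b^t)-r)\le\sum_i\mu_i\,\mathbb E\sum_{t<T}\frac{b_i^t-A_i^t-\delta}{D(b^t)}\le\frac{1+2\beta}\eta\sum_ib_i^0e^{\beta b_i^0}.\tag{6}$$

The last term of (2) is at most $n/\eta$. Combining (2), (5) and (6) proves (4). The remaining claims follow from Lemma 2. □

Theorem 1 shows that the static problem of [19] also solves the control problem, up to an error that does not depend on the number of targets or assignments. If the attacker initially expects no coverage ($b^0=0$), the transient term in (4) is only $n/\eta$.

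The proof also gives a guarantee for the learner outside security games.

**Corollary 1.** *Suppose the learner has $n$ actions in a finite two-player game, with payoffs in $[0,1]$, maximin value $v$ and all initial scores equal to 1. Against every adaptive opponent, his expected average payoff over $T$ rounds is at least*

$$v-\frac{\ln n}\lambda-\lambda\eta-\frac n{\eta T}.$$

PROOF. We may assume $\lambda\eta\le1$. Represent each opposing action by the assignment whose $i$th entry is one minus the learner's payoff from action $i$. Allow entries to be zeroed, which only strengthens the opponent. Take $R_i^a=R_i^d=1$ and $P_i^a=P_i^d=0$. Then $\beta=\lambda$ and the learner's expected total is $T-W_T$.

Every $x\in X$ has $\min_ix_i\le1-v$. The Gibbs variational principle gives $F(x)\le\min_ix_i+(\ln n)/\lambda$ for all $x$. So $r\le1-v+\lambda\eta+(\ln n)/\lambda$ in the proof above. Finally, (2) and (6) give $W_T\le Tr+n/\eta$. □

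## 5. ANY LEARNING RATE: TIME CHANGE + LINEAR PROGRAM

When $\eta$ is large, one capture can keep the attacker away from a target for a long time, and adaptivity becomes valuable. In this section, $\mathcal A$ consists of all sets of at most $M$ targets.

On the new clock the problem is a restless bandit. We follow Whittle [18] in relaxing the resource constraint to hold on average. We then run the single-target policies independently, as in [12].

### 5.1 Upper Bound

Let $\Lambda=\lambda(\max_iR_i^a-\min_iP_i^a)\ge\beta$. Divide all $\theta_i$ by the largest, so that $e^{-\Lambda}\le y_i\le1$ on $[0,1]$. Given $\epsilon\in(0,1]$, set

$$K=\lceil20\beta/(\eta\epsilon)\rceil,\qquad\zeta=\beta/(K\eta)\le\epsilon/20.$$

Form a directed graph on $\{0,1/K,\dots,1\}$. For $c\in\{0,1\}$, the edge $(s,c)$ leads from $s$ to $s+\eta(c-s)$ rounded down to the grid. The variable $f_i(s,c)\ge0$ stands for the frequency of attacks on $i$ in state $s$ with outcome $c$. The variable $\tau$ stands for the mean duration of a round. The program LEARN-LP is

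$$
\begin{aligned}
\max_{f,\tau}\ \ &\sum_{i,s,c}f_i(s,c)\,U_i^d(c)\\
\text{s.t.}\ \ &\text{each }f_i\text{ is a circulation},\qquad\sum_{i,s,c}f_i(s,c)=1,\\
&e^{-\zeta}\tau\le\tau_i:=\sum_{s,c}\frac{f_i(s,c)}{y_i(s)}\le\tau\quad\forall i,\\
&\sum_{i,s}\frac{f_i(s,1)}{y_i(s)}\le M\tau.
\end{aligned}
$$

It has $O(nK)$ variables and constraints. Let $p_{LP}$ be its value.

**Lemma 4.** $V\le p_{LP}$.

PROOF. Fix a strategy. Start $s_i$ at $b_i^0$ rounded down, and move it along the edge $(s_i,c_t)$ whenever $i$ is attacked. Each update multiplies $b_i-s_i$ by $1-\eta$ and adds a number in $[0,1/K)$. Hence $0\le b_i-s_i\le1/(K\eta)$, and $y_i(b_i)/y_i(s_i)\in[e^{-\zeta},1]$.

Let $f$ be the expected edge frequencies over $T$ rounds, and let $\tau=T^{-1}\mathbb E\sum_t1/D(b^t)$. Then

$$\tau_i=\frac1T\,\mathbb E\sum_{t<T}\frac1{D(b^t)}\frac{y_i(b_i^t)}{y_i(s_i^t)}\in[e^{-\zeta}\tau,\tau].$$

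Restricting to $c=1$ inserts the factor $A_i^t$. Since $\sum_iA_i^t\le M$, the last constraint holds. The objective equals $W_T/T$, and flow conservation fails by at most $1/T$ at each node. The variables are bounded, and all their limit points are feasible. □

### 5.2 Attaining the Bound

Decompose each optimal $f_i$ into simple cycles $\Gamma$ with coefficients $a_\Gamma$. For such a cycle:

- $\ell_\Gamma$ is the sum of $1/y_i(s)$ over its edges;
- $\ell^1_\Gamma$ is the same sum over its edges with $c=1$;
- $U_\Gamma$ is the sum of $U_i^d(c)$ over its edges.

Then $\sum_\Gamma a_\Gamma\ell_\Gamma=\tau_i$ and $U_\Gamma\le|\Gamma|\le\ell_\Gamma\le(K+1)e^\Lambda$.

Let $Z=C_1nKe^\Lambda/(\eta\epsilon)$, where $C_1$ is a large absolute constant. Put $H_0=Z^2$ and $H=Z^3$.

**Algorithm 1: Cycle Patrol.** Solve LEARN-LP, then repeat the following *epoch* forever.

1. Cover nothing for $H_0$ units of clock time.
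2. For each target $i$ independently, draw a cycle $\Gamma$ with probability $a_\Gamma\ell_\Gamma/\tau_i$ and an independent delay uniform on $[0,H_0]$.
3. Run for $H$ units of clock time. After its delay, each target starts on a fixed edge of its cycle and advances one edge per attack on it. It requests a resource exactly when its current edge has $c=1$. Grant all requests if there are at most $(1+\epsilon)M$, and none otherwise.

In the rest of this section, $O(\cdot)$ hides absolute constants that do not depend on $C_1$.

**Lemma 5.** *Suppose target $i$ starts on $\Gamma$ with belief 0 and all its requests are granted. In any later clock interval $I$ of length $u$, up to additive errors $O(Ke^\Lambda)$:*

*(a) the expected time spent requesting is at most $e^{2\zeta}u\,\ell^1_\Gamma/\ell_\Gamma$;*

*(b) the expected number of attacks is at most $e^{\zeta}u\,|\Gamma|/\ell_\Gamma$;*

*(c) the expected payoff is at least $e^{-\zeta}u\,U_\Gamma/\ell_\Gamma$.*

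PROOF. After $k$ attacks, the belief $b_k$ and the node $s_k$ are deterministic. As in Lemma 4,

$$-(1-\eta)^k\le b_k-s_k\le1/(K\eta).$$

Since $(1-\eta)^K\le1/(K\eta)$, the ratio $y_i(b_k)/y_i(s_k)$ lies in $[e^{-\zeta},e^\zeta]$ for $k\ge K$.

Let $p_k$ be the probability that attack $k+1$ falls in $I$. The expected part of $I$ spent between attacks $k$ and $k+1$ is $p_k/y_i(b_k)$. Hence $u=\sum_kp_k/y_i(b_k)$.

The edges are traversed in cyclic order, so their expected traversal counts in $I$ all lie in some interval $[\nu,\nu+1]$. Replacing $b_k$ by $s_k$ changes each of the first $K$ terms of the sum by at most $e^\Lambda$, and each later term by a factor within $e^{\pm\zeta}$. Therefore

$$e^{-\zeta}u-O(Ke^\Lambda)\le\nu\ell_\Gamma\le e^\zeta u+O(Ke^\Lambda).$$

The three quantities are, respectively, at most $e^\zeta(\nu+1)\ell_\Gamma^1+Ke^\Lambda$, at most $(\nu+1)|\Gamma|$, and at least $\nu U_\Gamma$. The claims follow because $\ell_\Gamma^1$, $|\Gamma|$ and $U_\Gamma$ are all at most $\ell_\Gamma$. □

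**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\eta,\epsilon\in(0,1]$, and consider a game with no assignment constraints and*

$$M\ge C_0\,\epsilon^{-2}\Big(\Lambda+\ln\frac{2n}{\eta\epsilon}\Big).$$

*Algorithm 1 uses at most $(1+\epsilon)M$ resources in each round and earns at least $p_{LP}-\epsilon\ge V-\epsilon$, where $V$ is the adaptive optimum with $M$ resources.*

PROOF. Condition on the history before an epoch. In the *ideal* epoch, all beliefs are set to 0 after Step 1 and all requests are granted. The targets are then independent during Step 3. A belief of 0 stays at 0 during the delay, so the delay is an exact time shift.

*Payoff of the ideal epoch.* Each target is attacked at rate at most 1. So Step 1 and the delays affect the expected totals by $O(nH_0)$. Average Lemma 5(b) and (c) over the cycles, and use $e^{-\zeta}\tau\le\tau_i\le\tau$. This gives

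$$\mathbb E[\text{payoff}]\ge e^{-\zeta}p_{LP}\frac H\tau-O(nH_0),\qquad\mathbb E[\text{rounds}]\le e^{2\zeta}\frac H\tau+O(nH_0).\tag{7}$$

*Excess requests.* Fix a time in Step 3, and average Lemma 5(a) over the delay and the cycle. The expected number of requests at that time is at most

$$e^{3\zeta}M+O(nKe^\Lambda/H_0)\le(1+\epsilon/2)M.$$

By the Chernoff bound, there are more than $(1+\epsilon)M$ requests with probability at most $e^{-\epsilon^2M/27}$. The total attack rate is at most $n$. So the probability that some attack occurs during an excess is at most $nHe^{-\epsilon^2M/27}$.

*Residual beliefs.* During Step 1, $\mathbb Eb_i$ decays at relative rate at least $\eta e^{-\Lambda}$. It therefore ends at or below $\exp(-\eta e^{-\Lambda}H_0)\le e^{-Z}$.

Compare runs of Step 3 that start from $b_i$ and from 0, with the same cycle and delay and with all requests granted. While their attack times agree, their beliefs after $k$ attacks differ by $(1-\eta)^kb_i$. Two exponential variables whose rates have ratio $e^{-z}$, $z\ge0$, can be coupled to agree except with probability $z$. Summing over $k$, the runs agree except with probability $\beta b_i/\eta$.

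*The actual epoch.* We have $n\beta/\eta\le Z$, $nH\le Z^4$ and $\ln Z=O(\ln C_1+\Lambda+\ln(2n/(\eta\epsilon)))$. So the actual and ideal epochs can be coupled to have the same attacks and outcomes except with probability

$$Ze^{-Z}+Z^4e^{-\epsilon^2M/27}\le Z^{-2},$$

provided $C_1$ and then $C_0$ are large enough. In either epoch, the number of rounds is stochastically dominated by a Poisson variable of mean $2nH$. By Cauchy–Schwarz, the expected payoffs and round counts differ by $O(nH/Z)=O(nH_0)$. Thus (7) also holds for the actual epoch.

Since $\tau\le e^\zeta\tau_i\le e^{\Lambda+\zeta}$, a large $C_1$ makes both error terms in (7) at most $\epsilon H/(10\tau)$. The epoch totals have bounded second moments. By the strong law for martingale differences, the average payoff per round almost surely has lower limit at least

$$\frac{e^{-\zeta}p_{LP}-\epsilon/10}{e^{2\zeta}+\epsilon/10}\ge p_{LP}-\epsilon.$$

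Fatou's lemma and Lemma 4 complete the proof. □

Theorem 2 replaces a state space exponential in $n$ by a program whose size is linear in $n$. The guarantee concerns the long run only, since the epoch length is exponential in $\Lambda$.

**Example 1.** Take $\eta=1$ and $n$ identical targets with $R_i^d=1$ and $P_i^d=0$. Let $M=\lceil n/(1+e^\beta)\rceil$. Putting every target on the cycle $0\to1\to0$ is feasible in LEARN-LP and has value $1/2$. So, for large $n$, Algorithm 1 earns at least $1/2-\epsilon$.

In Lemma 2, $\bar y_i$ decreases in $x_i$. By Chebyshev's sum inequality, a fixed strategy with $2M$ resources therefore receives at most $2M/n\approx2/(1+e^\beta)$. Slow learning is thus essential to the near-optimality of commitment.

## 6. OTHER ATTACKERS: A CONVERSE

We now ask which features of the attacker make commitment optimal.

**Definition 2.** *A choice rule $\sigma$ maps scores $Q\in\mathbb R^n$ to positive attack probabilities. It is regular if:*

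- *it is smooth and commutes with relabeling the targets;*
- *it is unchanged when a constant is added to all scores; and*
- *its Jacobian satisfies $v^\top\sigma'(Q)v>0$ for every nonconstant vector $v$.*

Logit and probit are both regular.

For $\kappa\in[0,1]$, a *$(\sigma,\kappa)$-attacker* chooses by $\sigma$ and updates the attacked target as before. He also moves every other score a fraction $\kappa\eta$ toward the payoff he would have received there. Thus $\kappa$ measures attention to forgone payoffs, in the spirit of [4]. His mean update rate at target $i$ is $\eta\rho_i(Q)$, where $\rho_i=\kappa+(1-\kappa)\sigma_i$.

The proof drives the scores around a small loop, in the manner of periodic control [3]. If no loop is profitable, an integrability condition must hold, much as in Carathéodory's derivation of temperature [5]. That condition forces logit. We write $\circ$ for the coordinatewise product.

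### 6.1 Profitable Loops

Fix a game. On the box of possible scores, let $\rho_0>0$ be a lower bound on all $\rho_i$, and let $L>0$ be a Lipschitz constant of $\rho$.

**Lemma 6.** *Let $x(t)\in X$ and $Q(t)$ in the box be smooth and periodic with a common period. Suppose that*

$$\dot Q=\rho(Q)\circ(U^a(x)-Q),\qquad\|U^a(x)-Q\|_\infty\le\rho_0/(2L).$$

*If the defender draws independently with marginals $x(\eta t)$ in round $t$, then all limit points of $W_T/T$ are within $O(\sqrt\eta)$ of the time average of $\sum_i\sigma_i(Q)U_i^d(x_i)$. For constant $x$ and $Q=U^a(x)$, the error bound is uniform in $x$.*

PROOF. Let $Q^t$ be the actual scores and $\Delta_t=Q^t-Q(\eta t)$. The increment of $\Delta_t$ has size $O(\eta)$. Its conditional mean is

$$\eta\big[-\rho(Q^t)\circ\Delta_t+(\rho(Q^t)-\rho(Q))\circ(U^a(x)-Q)\big]+O(\eta^2),$$

with $x$ and $Q$ evaluated at $\eta t$. Hence

$$\mathbb E\|\Delta_{t+1}\|^2\le(1-\eta\rho_0)\,\mathbb E\|\Delta_t\|^2+O(\eta^2),$$

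so $\limsup_t\mathbb E\|\Delta_t\|^2=O(\eta)$. The expected payoff of a round is Lipschitz in $Q^t$. Sampling the periodic curve at spacing $\eta$ adds an error $O(\eta)$. □

We next build a game around an arbitrary point $Q^\circ$. Use coordinates $z=Q-Q^\circ$ and write $\sigma^\circ=\sigma(Q^\circ)$. Call a pair of positive vectors $(m,\gamma)$ *balanced* if $\sum_im_i=\sum_i\gamma_i\sigma_i^\circ$.

Both $\sigma'$ and its transpose have kernel $\mathbb R\mathbf 1$. So a balanced pair determines a unique $u\perp\mathbf 1$ with

$$\sigma'(Q^\circ)^\top u=\gamma\circ\sigma^\circ-m.$$

For $h>0$, consider the game with one resource and payoffs

$$U_i^a(x_i)=Q_i^\circ+w_i,\qquad U_i^d(x_i)=u_i-\gamma_iw_i,\qquad w_i=\frac h{m_i}\Big(\frac1n-x_i\Big).\tag{8}$$

This is a security game, after a common rescaling of the defender's payoffs into $[0,1]$. The constraint $\sum_ix_i\le1$ reads $m\cdot w\ge0$. The static objective is

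$$\Phi(w)=\sum_i\sigma_i(Q^\circ+w)(u_i-\gamma_iw_i),\qquad\text{with }\nabla\Phi(0)=-m.$$

At $(m,\gamma)=(\sigma^\circ,\mathbf 1)$ we have $u=0$. The Hessian of $\Phi$ at 0 is then $-(\sigma'+\sigma'^\top)$, which is negative definite on $m^\perp$. By continuity, the Hessian stays negative definite on $m^\perp$ for all balanced pairs in a relatively open neighborhood $\Omega$ of $(\sigma^\circ,\mathbf 1)$.

For these pairs, the second-order sufficient condition shows that 0 is a local maximum of $\Phi$ on $\{m\cdot w\ge0\}$. All feasible $w$ have norm $O(h)$. We fix $h$ so small that $\Phi(0)$ is the global static optimum.

Define the one-forms

$$\xi=\sum_i\frac{m_i}{\rho_i}\,dz_i,\qquad\omega=\sum_i\frac{m_i-\gamma_i\sigma_i}{\rho_i}\,dz_i,$$

where $\sigma$ and $\rho$ are evaluated at $Q^\circ+z$. Subscripts $0$ and $z$ on a form denote the point of evaluation.

**Lemma 7.** *Let $(m,\gamma)\in\Omega$. Suppose $d\omega_0(v_1,v_2)\ne0$ for some $v_1,v_2\in\ker\xi_0$. Then game (8) has a pair $x(t),Q(t)$ that satisfies the hypotheses of Lemma 6 and has average payoff greater than $\Phi(0)$.*

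PROOF. Order $v_1,v_2$ so that $d\omega_0(v_1,v_2)>0$. For a frequency $\phi\ge1$, let $v(t)=v_1\cos\phi t+v_2\sin\phi t$. We seek a periodic curve $z(t)=\varepsilon v(t)+s(t)\mathbf 1$ with

$$m\cdot z+\xi_z(\dot z)=0.\tag{9}$$

Since $\xi_z(\mathbf 1)>0$, this is a smooth scalar differential equation for $s$, with period $2\pi/\phi$. At $\varepsilon=0$ it has the exponentially stable equilibrium $s=0$. Apply the implicit function theorem to the period map. For small $\varepsilon$, it gives a periodic solution $s=\varepsilon s_1+O_\phi(\varepsilon^2)$, where the estimate holds in $C^1$. Because $\xi_0(\dot v)=0$,

$$\xi_0(\mathbf 1)\,\dot s_1+(m\cdot\mathbf 1)\,s_1=-m\cdot v(t).$$

So $s_1$ is a sinusoid of amplitude $O(1/\phi)$. To first order in $\varepsilon$, the curve $z$ is therefore an ellipse generated by $\varepsilon(v_1+O(1/\phi))$ and $\varepsilon(v_2+O(1/\phi))$.

Set $w_i=z_i+\dot z_i/\rho_i$ and define $x(t)$ through (8). Then $Q=Q^\circ+z$ solves the equation in Lemma 6. Equation (9) says that $m\cdot w=0$. Also $z$ and $w$ are $O_\phi(\varepsilon)$. So $x(t)$ is feasible, and the other hypotheses of Lemma 6 hold, for small $\varepsilon$.

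By (9), the payoff rate is

$$\sum_i\sigma_i(u_i-\gamma_iw_i)=\Phi(z)+(\omega_z-\xi_z)(\dot z)=\Phi(z)+m\cdot z+\omega_z(\dot z).$$

Here $\Phi(z)+m\cdot z=\Phi(0)+O(\|z\|^2)$. By Stokes' theorem, the integral of $\omega$ over one period is

$$\pi\varepsilon^2\big(d\omega_0(v_1,v_2)+O(1/\phi)\big)+O_\phi(\varepsilon^3).$$

The average payoff is thus

$$\Phi(0)+\varepsilon^2\Big(\frac\phi2\,d\omega_0(v_1,v_2)+O(1)\Big)+O_\phi(\varepsilon^3),$$

where the $O(1)$ term is bounded independently of $\phi$. Choose $\phi$ large and then $\varepsilon$ small. □

### 6.2 Characterization

**Lemma 8.** *Let $n\ge3$. Suppose that $d\omega_0$ vanishes on $\ker\xi_0$ for every $Q^\circ$ and every $(m,\gamma)\in\Omega$. Then $\kappa=0$ and $\sigma$ is a logit rule.*

PROOF. We have

$$d\omega=\sum_im_i\,d(1/\rho_i)\wedge dz_i-\sum_i\gamma_i\sigma_i\chi_i,\qquad\chi_i=\sigma_i^{-1}\,d(\sigma_i/\rho_i)\wedge dz_i.$$

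Evaluate all forms at $z=0$.

*Forgone payoffs.* Hold $m$ fixed, and perturb $\gamma_i\sigma_i^\circ$ and $\gamma_j\sigma_j^\circ$ by opposite small amounts. The pair stays in $\Omega$, so $\chi_i-\chi_j$ vanishes on $\ker\xi_0$.

As $m$ varies near $\sigma^\circ$, these kernels range over an open set of hyperplanes. Since $n\ge3$, the pairs of vectors lying in a common such hyperplane include a nonempty open subset of $\mathbb R^n\times\mathbb R^n$. Hence all the $\chi_i$ are equal.

For coordinate vectors $e_j,e_k$, choose $i\notin\{j,k\}$. Then $\chi_i(e_j,e_k)=0$, so the common form is zero. It follows that $\partial_j(\sigma_i/\rho_i)=0$ whenever $j\ne i$.

If $\kappa>0$, then $\sigma_i/\rho_i$ is a function of $\sigma_i$ with positive derivative, so $\sigma'$ is diagonal. Translation invariance then gives $\sigma'=0$, which contradicts regularity. Thus $\kappa=0$ and $\rho=\sigma$.

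*The choice rule.* Put $a_i=m_i/\sigma_i^\circ$ and $J_{ij}=\partial_j\ln\sigma_i(Q^\circ)$. Then

$$\xi_0=\sum_ia_i\,dz_i,\qquad d\omega_0=\sum_{i,j}a_iJ_{ij}\,dz_i\wedge dz_j.$$

For distinct $i,j,k$, evaluate $d\omega_0$ on the vectors $a_je_i-a_ie_j$ and $a_ke_i-a_ie_k$, both in $\ker\xi_0$. After division by $a_i$ we obtain

$$a_ia_j(J_{jk}-J_{ik})+a_ja_k(J_{ki}-J_{ji})+a_ka_i(J_{ij}-J_{kj})=0.$$

This holds for all $a$ in an open set, so $J_{ik}=J_{jk}$. Since $Q^\circ$ was arbitrary, $\sigma_i/\sigma_j$ does not depend on $Q_k$. This is Luce's independence property [15].

Translation invariance and symmetry now give $\ln(\sigma_i/\sigma_j)=\psi(Q_i-Q_j)$ for a single smooth function $\psi$. Comparing three targets gives $\psi(s+t)=\psi(s)+\psi(t)$. So $\psi(s)=\lambda s$, and regularity forces $\lambda>0$. □

**Theorem 3.** *Let $n\ge3$, let $\sigma$ be regular, and let $\kappa\in[0,1]$.*

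*(a) Suppose $\sigma$ is logit and $\kappa=0$. In every security game with down-closed $X$, the advantage of adaptive over fixed strategies tends to 0 as $\eta\to0$.*

*(b) In every other case, there are a constant $g>0$ and a security game with $n$ targets, one resource and no assignment constraints, with the following property. For all sufficiently small $\eta$, some time-varying strategy earns at least $g$ more than every fixed strategy. This strategy does not need to observe the attacks.*

PROOF. Part (a) is Theorem 1. For (b), Lemma 8 supplies $Q^\circ$ and $(m,\gamma)$ to which Lemma 7 applies. Write the resulting average payoff as $\Phi(0)+2g$. By Lemma 6, the time-varying strategy earns at least $\Phi(0)+2g-O(\sqrt\eta)$. By the same lemma, every fixed strategy receives at most $\Phi(0)+O(\sqrt\eta)$. □

Theorem 3 gives no lower bound on $g$. The following example shows that the gain can be a constant fraction of the payoff range.

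**Example 2.** Take logit choice with $\kappa=1$, two guards, and four targets with $R_i^a=1$ and $P_i^a=0$. Let $(P_i^d,R_i^d)$ be $(0.49,0.5)$ at target 1, $(0,1)$ at target 2, and $(0,0.5)$ at targets 3 and 4. Some target always has marginal coverage at most $1/2$. So the static optimum is below $0.51$ for large $\lambda$.

Now let one guard alternate between targets 1 and 3, spending slightly less than half of each period at target 1. Let the other follow the same timetable between targets 2 and 4, with a small lag.

As $\eta\to0$, the beliefs approach the periodic solution of $\dot b=x-b$ on the time scale $\eta t$. For a short period, $b_1$ and $b_2$ stay below $1/2$, while $b_3$ and $b_4$ stay above it. The belief $b_1$ rises while target 1 is covered and falls otherwise, and $b_2$ is its delayed copy. So, outside the two lag intervals, the lowest belief is at target 2 while it is covered, and at target 1 while it is uncovered. For large $\lambda$, the defender earns more than $0.74$.

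## 7. CONCLUSION

When coverage may be withheld, the optimal commitment against quantal response is also nearly optimal against a logit attacker who learns slowly from his own attacks. This holds even if the defender can adapt to his entire history. Among the regular learners of Section 6 with at least three targets, no other has this property in all games. For faster learners, adaptivity can be worth a great deal. In unconstrained games with many resources, one linear program captures its value, given slightly more resources.

Two cases remain open. One is the exact adaptive optimum when coverage cannot be withheld, where Theorem 1 gives only the upper bound for the down-closure of $X$. The other is efficient planning against fast learners when resources are few or subject to assignment constraints.
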